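\documentclass[10pt,twocolumn,aps,prl,a4paper]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Erc}{E_{\mathrm{rc}}}
\newcommand{\Esp}{E_{\mathrm{sp}}}

\begin{document}

\title{A Short Proof of the Random-Coding Bound for Classical-Quantum Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the lower bound on the reliability function that was
conjectured by Holevo and established by Li and Yang and by Renes. It covers
every classical-quantum channel with a finite input alphabet and a
finite-dimensional output, every input distribution, and every R\'enyi order in
$[\frac12,1]$. The error bound holds at each blocklength with prefactor one. No
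decoder is constructed. We estimate the optimal error from the dual form of
state discrimination, using a trace inequality that follows from Jensen's
inequality for real numbers. The only other operator tools are the monotonicity
and concavity of fractional powers.
\end{abstract}

\maketitle

Classical messages can be sent reliably through a classical-quantum (CQ) channel
at any rate below its capacity~\cite{SW97,Holevo98}. The reliability function
measures how fast the decoding error can then be made to vanish. For classical
channels, Gallager bounded this function from below by a very short
argument~\cite{Gallager}, and his bound is tight at high rates~\cite{SGB}.
Burnashev and Holevo proved the quantum analogue for pure output
states~\cite{BH}. Its extension to mixed states, conjectured
in~\cite{BH,Holevo}, stayed open for more than twenty years.

The converse side was supplied by Dalai's sphere-packing bound~\cite{Dalai}. On
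the achievability side, direct analyses of random codes at first gave smaller
exponents~\cite{Hayashi07,Cheng23,BT}. The conjectured exponent was reached in
2024 by Li and Yang~\cite{LY} and, independently, by Renes~\cite{Renes24}. Both
proofs go through data compression with quantum side information, its duality
with privacy amplification~\cite{Renes22}, and Hayashi's bound for the
latter~\cite{Hayashi15}. Nonuniform inputs are then handled by types and
universal symmetric states in~\cite{LY}, and by distribution shaping
in~\cite{Renes24}.

The work closest to ours is that of Cheng and Liu~\cite{CL}, who gave a direct
one-shot proof with a prefactor below $1.102$. They decode with an integral
pretty-good measurement. By proving an operator layer cake theorem, they write
its two-outcome version as a mixture of Holevo--Helstrom tests. Results on
binary hypothesis testing then give a tilting inequality that bounds the error.
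A sharper tilting inequality has since lowered the prefactor to
$s^s(1-s)^{1-s}$, where $s=(1-\alpha)/\alpha$ and $\alpha$ is the R\'enyi
order. See~\cite[Lemma~1]{VV}, and see~\cite{Cheng26} for the same constant in
entanglement generation, where the square-root measurement is also treated.

In this letter, we obtain the exponent without analysing any measurement. The
optimal success probability is the trace of a single operator that dominates all
the weighted codeword states. Four elementary inequalities lead from this
operator to Gallager's bound. The bound itself is known, and our contribution is
the proof.

\emph{Codes for a classical-quantum channel}---Throughout, alphabets are finite,
Hilbert spaces are finite dimensional, and logarithms are to base $2$. For
equally likely states $\omega_1,\dots,\omega_M$, the least probability of a
wrong identification is
\begin{equation}\label{eq:Pe}
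P_e(\omega_1,\dots,\omega_M):=1-\frac1M\max_{\{\Lambda_m\}}
\sum_m\tr\omega_m\Lambda_m .
\end{equation}
The maximum runs over measurements, that is, over $\Lambda_m\ge0$ with
$\sum_m\Lambda_m=\openone$.

A CQ channel $\cN$ assigns a state $\rho_x$ of a system $B$ to each letter
$x\in\cX$. Used $n$ times, it maps a word $x^n$ to
$\rho_{x^n}=\rho_{x_1}\otimes\cdots\otimes\rho_{x_n}$. As in~\cite{LY}, a code
is a subset of $\cX^n$, and its error is the quantity~\eqref{eq:Pe} for its
output states. Let $P_e^{(n)}(\cN,r)$ be the least error of a code with at least
$2^{nr}$ words, and set it to $1$ if there is no such code. The reliability
function is
\begin{equation}
E(\cN,r):=\limsup_{n\to\infty}\frac{-1}{n}\log P_e^{(n)}(\cN,r).
\end{equation}

\emph{Petz R\'enyi information}---For $\alpha\in(0,1)$, Petz's
divergence~\cite{Petz} is
$D_\alpha(\rho\|\sigma)=\frac1{\alpha-1}\log\tr\rho^\alpha\sigma^{1-\alpha}$.
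Given a distribution $p$ on $\cX$, let
$\rho_{XB}=\sum_xp_x|x\rangle\langle x|\otimes\rho_x$ and
\begin{equation}
I_\alpha(\cN,p):=\min_{\sigma}D_\alpha(\rho_{XB}\|\rho_X\otimes\sigma),
\end{equation}
where $\sigma$ ranges over the states of $B$. At $\alpha=1$ one uses the
relative entropy. We write $I_\alpha(\cN):=\max_pI_\alpha(\cN,p)$.

For $\alpha\in(0,1)$ there is a well-known closed form~\cite{KW},
\begin{equation}\label{eq:closed}
2^{-\frac{1-\alpha}{\alpha}I_\alpha(\cN,p)}=\tr K^{1/\alpha},
\qquad K:=\sum_xp_x\rho_x^\alpha .
\end{equation}
Indeed, the divergence being minimized is
$\frac1{\alpha-1}\log\tr K\sigma^{1-\alpha}$. H\"older's inequality gives
$\tr K\sigma^{1-\alpha}\le(\tr K^{1/\alpha})^\alpha$, with equality when
$\sigma$ is proportional to $K^{1/\alpha}$.

\emph{Main results}---We prove the main theorem of~\cite{LY} in the following
finite-blocklength form.

\begin{theorem}\label{thm:main}
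Let $\cN$ be a CQ channel with finite input alphabet $\cX$ and
finite-dimensional output. Let $p$ be a distribution on $\cX$, let $r\ge0$ and
let $\alpha\in[\frac12,1]$. Then for every $n\ge1$,
\begin{equation}\label{eq:main}
P_e^{(n)}(\cN,r)\le2^{-n\frac{1-\alpha}{\alpha}[I_\alpha(\cN,p)-r]}.
\end{equation}
In particular, $E(\cN,r)\ge\frac{1-\alpha}{\alpha}[I_\alpha(\cN,p)-r]$.
\end{theorem}

As in~\cite{LY,Renes24}, this combines with Dalai's converse to determine the
reliability function at high rates. Put
\begin{align*}
\Erc(r)&:=\sup_{\frac12\le\alpha\le1}\frac{1-\alpha}{\alpha}[I_\alpha(\cN)-r],\\
\Esp(r)&:=\sup_{0<\alpha\le1}\frac{1-\alpha}{\alpha}[I_\alpha(\cN)-r],
\end{align*}
and let $r_c$ be the infimum of the rates $r\ge0$ at which the two agree.

\begin{theorem}\label{thm:rel}
For $\cN$ as in Theorem~\ref{thm:main}, we have $r_c\le I_{1/2}(\cN)$, and
$E(\cN,r)=\Erc(r)$ for all $r>r_c$. The equality also holds at $r=r_c$ if $\Esp$
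is finite somewhere in $[0,r_c)$.
\end{theorem}

Theorem~\ref{thm:rel} is deduced in Appendix~C. Theorem~\ref{thm:main} rests on
two steps. The first is a trace inequality for a pair of positive operators. The
second uses it, together with the dual form of Eq.~\eqref{eq:Pe}, to bound the
error of an arbitrary code. We take them in turn and then average over random
codes.

\emph{A trace inequality}---For positive numbers $a,b$ and $s\le1$, clearly
$ab(a+b)^{s-1}\le ab^s$. The same holds for operators under the trace.

\begin{lemma}\label{lem:trace}
Let $A,R\ge0$ be such that $S=A+R$ is invertible. Let $s\in(0,1]$ and
$T=S^{(s-1)/2}$. Then
\begin{equation}
\tr TATR\le\tr AR^s .
\end{equation}
\end{lemma}

\begin{proof}
Take matrix entries in an orthonormal eigenbasis of $R$, with eigenvalues $b_i$.
Then $S_{ii}=A_{ii}+b_i>0$. The function $x^s$ is concave and $x^{(s-1)/2}$ is
convex. Jensen's inequality, for the spectral distribution of $S$ in the $i$th
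basis vector, therefore gives
\[
(S^s)_{ii}\le(S_{ii})^s,\qquad T_{ii}\ge(S_{ii})^{(s-1)/2}.
\]
We substitute $TAT=S^s-TRT$, drop the terms with $i\ne j$, and apply these two
bounds:
\begin{align*}
\tr TATR&=\sum_ib_i(S^s)_{ii}-\sum_{i,j}b_ib_j|T_{ij}|^2\\
&\le\sum_i\left[b_i(S_{ii})^s-b_i^2(S_{ii})^{s-1}\right]\\
&=\sum_iA_{ii}\,b_i\,(A_{ii}+b_i)^{s-1}\\
&\le\sum_iA_{ii}\,b_i^s=\tr AR^s.\qedhere
\end{align*}
\end{proof}

The treatment of $\tr TRTR$ here is an elementary relative of data processing
for the collision relative entropy, which was applied to channel coding
in~\cite{BG,Cheng23}.

\emph{Gallager's bound for a fixed code}---We use two textbook facts, recalled
in Appendix~A. One is the duality theorem of state
discrimination~\cite{Holevo73,YKL},
\begin{equation}\label{eq:dual}
\max_{\{\Lambda_m\}}\sum_m\tr\omega_m\Lambda_m
=\min\{\tr Y:Y\ge\omega_m\ \forall m\}.
\end{equation}
The other is that $x^t$ is operator monotone and operator concave for
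$t\in(0,1]$. Both are familiar in this subject. Audenaert and Mosonyi used
Eq.~\eqref{eq:dual} in their study of upper bounds on the error~\cite{AM}.
Ogawa and Nagaoka used operator monotonicity to dominate all the codeword states
in their strong converse~\cite{ON}.

\begin{lemma}\label{lem:code}
Let $\alpha\in[\frac12,1)$ and $s=\frac{1-\alpha}{\alpha}$. Any states
$\omega_1,\dots,\omega_M$ satisfy
\begin{equation}\label{eq:code}
P_e(\omega_1,\dots,\omega_M)\le\frac1M\sum_m
\tr\Big[\omega_m^\alpha\Big(\sum_{k\ne m}\omega_k^\alpha\Big)^{s}\Big].
\end{equation}
\end{lemma}

\begin{proof}
Note that $s\in(0,1]$ and $\alpha(1+s)=1$. Write
\[
A_m=\omega_m^\alpha,\qquad S=\sum_mA_m,\qquad R_m=S-A_m .
\]
Restricting the Hilbert space to the support of $S$ changes neither side of
Eq.~\eqref{eq:code}. So we may assume that $S$ is invertible, and we set
$T=S^{(s-1)/2}$.

Let $Y$ attain the minimum in Eq.~\eqref{eq:dual}, and put $Z=Y^\alpha$. Since
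$Y\ge\omega_m$, operator monotonicity gives
\begin{equation}\label{eq:dom}
Z\ge A_m,\qquad Z^s=Y^{1-\alpha}\ge\omega_m^{1-\alpha}
\end{equation}
for every $m$. Then
\begin{align}
MP_e&=M-\tr Z^{1+s}\nonumber\\
&\stackrel{(a)}{\le}\tr Z^s(S-Z)\nonumber\\
&\stackrel{(b)}{\le}\tr S^s(S-Z)=\sum_m\tr TA_mT(S-Z)\nonumber\\
&\stackrel{(c)}{\le}\sum_m\tr TA_mTR_m
\stackrel{(d)}{\le}\sum_m\tr A_mR_m^s.\label{eq:chain}
\end{align}
For (a), Eq.~\eqref{eq:dom} gives $\tr Z^sA_m\ge\tr\omega_m=1$, and we sum over
$m$. For (b), take orthonormal eigenbases with $Su_i=\lambda_iu_i$ and
$Zv_j=\mu_jv_j$. The difference of the two sides is $\tr(S^s-Z^s)(S-Z)$, which
equals
\[
\sum_{i,j}(\lambda_i^s-\mu_j^s)(\lambda_i-\mu_j)\,
|\langle u_i|v_j\rangle|^2\ge0 .
\]
The equality after (b) is $S^s=TST$. Step (c) holds because $TA_mT\ge0$ and, by
Eq.~\eqref{eq:dom}, $S-Z\le R_m$. Step (d) is Lemma~\ref{lem:trace}.
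\end{proof}

\emph{Proof of Theorem~\ref{thm:main}}---What remains is Gallager's averaging
argument~\cite{Gallager}, in the operator form also used in~\cite{CL}. For
$\alpha=1$ the claim is $P_e^{(n)}\le1$, so let $\alpha<1$ and
$s=\frac{1-\alpha}{\alpha}$.

Draw $M=\lceil2^{nr}\rceil$ words independently from $p^{\otimes n}$. Let
$\omega_m$ be the output state of the $m$th word, and define $A_m$ and $R_m$ as
above. For each $m$, these two random operators are independent. With $K$ as in
Eq.~\eqref{eq:closed}, their means are
\[
\EE A_m=K^{\otimes n},\qquad\EE R_m=(M-1)K^{\otimes n}.
\]
Operator concavity gives $\EE[R_m^s]\le(\EE R_m)^s$. Hence, by
Lemma~\ref{lem:code},
\begin{align}
\EE P_e(\omega_1,\dots,\omega_M)
&\le\frac1M\sum_m\tr\big(\EE[A_m]\,\EE[R_m^s]\big)\nonumber\\
&\le(M-1)^s\big(\tr K^{1/\alpha}\big)^n\nonumber\\
&\le2^{-ns[I_\alpha(\cN,p)-r]}.\label{eq:avg}
\end{align}
The last line uses $M-1\le2^{nr}$ and Eq.~\eqref{eq:closed}. Some list of $M$
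words does at least as well as the average. Its words need not be distinct, but
this makes no difference (Appendix~B), and Eq.~\eqref{eq:main} follows.\qed

\emph{Discussion}---We have derived the random-coding exponent of CQ channels
from Lemma~\ref{lem:trace} and the two chains~\eqref{eq:chain}
and~\eqref{eq:avg}. The argument needs neither the privacy amplification and
input approximation of~\cite{LY,Renes24}, nor the layer cake theorem and binary
testing bounds of~\cite{CL}.

The commuting case explains why it works. There $Y=\max_m\omega_m$ is the
maximal likelihood, and $S-Z$ is the sum of $\omega_m^\alpha$ over the messages
that the maximum-likelihood decoder rejects. For noncommuting states, the
optimal decoder has no general closed form and $S-Z$ need not be positive. The
chain~\eqref{eq:chain} is unaffected, because it uses only the trace of $Y$ and
the relations $Y\ge\omega_m$.

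The method gives less than earlier work in some respects that do not affect the
exponent. It does not exhibit a decoder, and we have treated only
finite-dimensional outputs, whereas~\cite{CL} also covers infinite dimensions.
Our prefactor is $1$, which is up to twice the constant $s^s(1-s)^{1-s}$
of~\cite{VV,Cheng26}. We have not compared our argument step by step with the
proof of the sharp tilting inequality behind that constant. It would be
interesting to know whether the dual approach can recover it.

\section*{Appendices}

\emph{Appendix A: standard facts}---The two results quoted in the proof of
Theorem~\ref{thm:main} are the following.

\begin{lemma}[{\cite[Chapter~V]{Bhatia}}]\label{lem:power}
Let $t\in(0,1]$. If $0\le F\le G$, then $F^t\le G^t$. If $F\ge0$ is a random
operator taking finitely many values, then $\EE[F^t]\le(\EE F)^t$.
\end{lemma}

\begin{lemma}[\cite{Holevo73,YKL}]
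Equation~\eqref{eq:dual} holds for any states $\omega_1,\dots,\omega_M$, and
both extrema are attained.
\end{lemma}

\begin{proof}
We include a standard argument for convenience. If $Y\ge\omega_m$ for all $m$,
then every measurement has
$\sum_m\tr\omega_m\Lambda_m\le\sum_m\tr Y\Lambda_m=\tr Y$.

For the converse, define on $M$-tuples of Hermitian operators
\[
q(H_1,\dots,H_M)=\min\{\tr Y:Y\ge H_m\ \forall m\}.
\]
The minimum exists by compactness, and $q$ is sublinear. By the Hahn--Banach
theorem, some linear functional $\sum_m\tr H_m\Lambda_m$, with Hermitian
$\Lambda_m$, is bounded above by $q$ and equals it at
$(\omega_1,\dots,\omega_M)$. Since $q\le0$ whenever all $H_m\le0$, each
$\Lambda_m$ is positive semidefinite. Since $q(\pm H,\dots,\pm H)=\pm\tr H$ for
every Hermitian $H$, we have $\sum_m\Lambda_m=\openone$. This measurement
attains the right side of Eq.~\eqref{eq:dual}.
\end{proof}

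\emph{Appendix B: repeated codewords}---Suppose first that $r\le\log|\cX|$, so
that $M=\lceil2^{nr}\rceil\le|\cX|^n$. Take a list of $M$ words and a
measurement for it. If messages $m\ne k$ share a word, move $k$ to an unused
word and replace $(\Lambda_m,\Lambda_k)$ by $(\Lambda_m+\Lambda_k,0)$. The sum
of the success probabilities is unchanged. Repeating this gives a code of $M$
distinct words whose error is at most that of the list.

If $r>\log|\cX|$, no code exists, and $P_e^{(n)}(\cN,r)=1$ by convention.
Lemma~\ref{lem:power} applied to $K\ge p_x\rho_x^\alpha$ gives
\[
\tr K^{1+s}=\sum_xp_x\tr\rho_x^\alpha K^s\ge\sum_xp_x^{1+s}\ge|\cX|^{-s}.
\]
By Eq.~\eqref{eq:closed}, $I_\alpha(\cN,p)\le\log|\cX|<r$. So the right side of
Eq.~\eqref{eq:main} exceeds $1$, and the bound holds in this case too.

\emph{Appendix C: proof of Theorem~\ref{thm:rel}}---Optimizing
Theorem~\ref{thm:main} over $p$ and $\alpha$ gives $E(\cN,r)\ge\Erc(r)$ for all
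$r\ge0$. Dalai's sphere-packing bound~\cite[Theorem~5]{Dalai} states that
\[
E(\cN,r)\le\Esp(r-\epsilon)\qquad\text{for }0<\epsilon<r .
\]
Its versions for maximal and average error are equivalent, by discarding the
worse half of a code.

The quantity $I_\alpha(\cN)$ is nondecreasing in $\alpha$~\cite{MH}. At
$r=I_{1/2}(\cN)$, the terms of $\Esp$ with $\alpha<\frac12$ are therefore
nonpositive, while $\Erc\ge0$. This shows that $r_c\le I_{1/2}(\cN)$.

When $r$ increases by $\delta>0$, each term with $\alpha<\frac12$ decreases by
at least $\delta$, while $\Erc$ decreases by at most $\delta$. So once $\Esp$
and $\Erc$ agree, they agree at all higher rates. For $r>r_c$ and
$0<\epsilon<r-r_c$, we get
\[
E(\cN,r)\le\Erc(r-\epsilon)\le\Erc(r)+\epsilon ,
\]
and we let $\epsilon\to0$.

Finally, suppose that $\Esp$ is finite somewhere in $[0,r_c)$. Being convex and
nonincreasing, it is then continuous at $r_c$. Hence
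$E(\cN,r_c)\le\Esp(r_c)=\Erc(r_c)$. Some condition is needed at this one rate:
the noiseless binary channel has $r_c=1$ and $\Erc(1)=0$, but it makes no errors
at rate $1$.\qed

\end{document}
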